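\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\title[Empirical Laplacians with rough kernels]{Distributional Convergence of Empirical Laplacians with Rough Kernels at Almost Every Boundary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph Laplacians built from random samples underlie the eigenmap method of dimension reduction. For i.i.d.\ points $X_j$ in a domain of $\R^d$ we study
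\[
D_{\epsilon,n}f(p)=\frac1{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)(f(X_j)-f(p))
\]
when the kernel $K$ satisfies only integral conditions. We prove a law of large numbers and a central limit theorem at every interior point and almost every boundary point.

The admissible bandwidths depend on the number $\kappa$ of non-zero principal curvatures. For smooth data and $n\epsilon^d\to\infty$, the central limit theorem holds in the full interior range $n\epsilon^{d+4}\to0$ if $\kappa=0$ or $\kappa\ge3$. If $\kappa\in\{1,2\}$ it holds when $n\epsilon^{d+1+\kappa}$ is bounded, and this condition cannot be weakened, even for continuous kernels. For a compactly supported kernel on a smooth domain all we need is $|t|K(t)\in L^2$, which is also necessary. These results strengthen theorems of Akwei--Rogers--Teplyaev.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

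Laplacian eigenmaps~\cite{BN03} represent a cloud of sample points by the low eigenvectors of a weighted graph Laplacian. The usual justification is that this Laplacian is close to a differential operator. When the weights come from a kernel $K$ at length scale $\epsilon$, and the points $X_j$ are i.i.d.\ with density $g$ on a set $S\subset\R^d$, the objects to be understood are
\begin{equation}\label{eq:D}
D_{\epsilon,n}f(p)=\frac1{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)(f(X_j)-f(p))
\end{equation}
and its mean $D_\epsilon f(p)=\E D_{\epsilon,n}f(p)$.

For the Gaussian kernel on a closed manifold, Belkin--Niyogi~\cite{BN08} and Gin\'e--Koltchinskii~\cite{GK} proved laws of large numbers (LLN). In~\cite{GK} the LLN holds when $n\epsilon^{d+2}\to\infty$, and there is a central limit theorem (CLT) when $n\epsilon^d\to\infty$ and $n\epsilon^{d+4}\to0$. Bae--Polonik~\cite{BP} recently obtained Berry--Esseen bounds for the normalized Laplacian, again with Gaussian weights and no boundary. At a boundary point $D_\epsilon f$ acquires a term of order $\epsilon^{-1}$. For Gaussian weights this was analyzed by Belkin--Que--Wang--Zhou~\cite{BQWZ} and, for boundaries with corners and cusps, by Pal--Tewodrose~\cite{PT}.

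The work closest to ours is that of Akwei--Rogers--Teplyaev~\cite{ART}, who allow general kernels. At interior points they prove the CLT for $f\in C^{2,\theta}$ and $g\in C^{1,\theta}$ when $n\epsilon^d\to\infty$ and $n\epsilon^{d+2+2\theta}\to0$, assuming
\begin{equation}\label{eq:ARTmoment}
\int(|t|^4+|t|)(|K(t)|^4+|K(t)|)\,dt<\infty
\end{equation}
\cite[Theorem 2.1, Corollary 2.12]{ART}. At a $C^2$ boundary point they identify the limit of $D_\epsilon f(p)$ for continuous kernels with a radial majorant \cite[Theorem 4.11]{ART}. This limit contains an integral of $K$ over the tangent plane, weighted by the second fundamental form.

Two questions remain. First, the tangent plane is a null set, so it is not clear that this integral has any bearing on $D_\epsilon f$ when $K$ is merely measurable. Second, the boundary limit comes without a rate. It therefore yields a CLT centered at the limiting operator only for bounded $n\epsilon^{d+2}$, which excludes the whole range of the LLN. We answer both questions, and improve the results of~\cite{ART} as follows:
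\begin{itemize}
\item Condition~\eqref{eq:ARTmoment} is relaxed to second moment conditions, of which the one on $K^2$ is necessary;
\item The boundary limit holds at almost every point with no continuity, symmetry or radial majorant for $K$;
\item It holds with a rate, determined by the number of non-zero principal curvatures, which gives a boundary CLT;
\item The dependence of the rate on the curvature is sharp, as is the smoothness exponent required of the boundary.
\end{itemize}

Section~\ref{sec:fluct} treats the fluctuations of $D_{\epsilon,n}f$ about its mean, by classical arguments. Our main results, Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, are in Section~\ref{sec:bdy}. If $\kappa$ principal curvatures are non-zero at $p$, they say that for almost every such $p$
\[
D_\epsilon f(p)=\epsilon^{-1}N_Kf(p)+\Delta_{K,S}f(p)+O(\epsilon^\theta)+
\begin{cases}o(1)&\text{if }\kappa=1,\\ o(\epsilon^{1/2})&\text{if }\kappa=2,\\ 0&\text{otherwise.}\end{cases}
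\]
Here $N_Kf(p)=0$ is the cancellation condition of~\cite{ART}, and $\Delta_{K,S}$ is their boundary Laplacian. Thus three non-zero curvatures make an arbitrary square integrable kernel of compact support as good as a smooth one. For kernels that are H\"older continuous in the angular variable the error is $O(\epsilon^\theta)$ at every boundary point.

The estimates behind this are proved in Section~\ref{sec:lens}. As $p$ moves along a curved boundary its tangent planes sweep through space, so most of them meet $K$ in a typical way. That hyperplane integrals of an $L^2$ function are regular for most directions is a classical idea; see Falconer~\cite{F80}, Strichartz~\cite{St} and Oberlin--Stein~\cite{OS}. Its use with lower-dimensional sets of directions appears in Falconer~\cite{F82} and Oberlin~\cite{O}. We apply it to the thin curved region between the boundary and the tangent plane, with separate arguments at the endpoints $\kappa=1$ and $\kappa=3$. Similar curvature integrals arise for threshold dynamics and nonlocal curvature flows~\cite{IPS,CP}, under regularity assumptions on the kernel. Section~\ref{sec:sharp} contains the sharpness results.

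Our statements are pointwise in $p$, and the almost everywhere results use the fact that the same kernel is employed at every point. An exceptional set is unavoidable, since altering $K$ on a single hyperplane can change $\Delta_{K,S}f(p)$ without changing $D_\epsilon f(p)$.

\section{Fluctuations and approximation of the Laplacian}\label{sec:fluct}

Throughout, $S\subset\R^d$ is closed, $f$ and $g$ are bounded Borel functions on $\R^d$, the $X_j$ have density $g\one_S$, and $\epsilon_n\to0$. The kernel $K:\R^d\to\R$ is Borel and
\begin{equation}\label{eq:standing}
\int(|t|+|t|^2)|K(t)|\,dt<\infty .
\end{equation}
As in~\cite{ART}, $\A(p)$ is the limit of $(S-p)/\epsilon$ in the sense of a.e.\ convergence of indicator functions. We write $\mathcal Z$ for a standard normal variable.

\begin{theorem}\label{thm:clt}
Let $p\in S$ be a point at which $\A(p)$ exists, $g$ is continuous and $f$ is differentiable. Put
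\begin{equation}\label{eq:s}
s^2=g(p)\int_{\A(p)}K(-t)^2(\nabla f(p)\cdot t)^2\,dt\in[0,\infty].
\end{equation}
\begin{enumerate}
\item[(a)] If $|t|K\in L^2$, then $n\epsilon_n^{d+2}\Var D_{\epsilon_n,n}f(p)\to s^2$. If also $n\epsilon_n^d\to\infty$, then
\[
\sqrt{n\epsilon_n^{d+2}}\,\bigl(D_{\epsilon_n,n}f(p)-D_{\epsilon_n}f(p)\bigr)\overset{\text{dist}}\longrightarrow s\mathcal Z .
\]
\item[(b)] Suppose $s>0$ and, for some constants $c_n$, the variables $\sqrt{n\epsilon_n^{d+2}}(D_{\epsilon_n,n}f(p)-c_n)$ have a non-degenerate normal limit. Then $n\epsilon_n^d\to\infty$ and $s<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\epsilon=\epsilon_n$, $N=n\epsilon^d$, $Y_j=(X_j-p)/\epsilon$ and
\[
F_\epsilon(t)=K(-t)\frac{f(p+\epsilon t)-f(p)}\epsilon,\qquad F_0(t)=K(-t)\nabla f(p)\cdot t .
\]
Then $F_\epsilon\to F_0$ pointwise and $|F_\epsilon|\le F_*:=C|t||K(-t)|$. The density of $Y_j$ is $\epsilon^dg_\epsilon$, where $g_\epsilon(t)=(g\one_S)(p+\epsilon t)\to g(p)\one_{\A(p)}(t)$ boundedly a.e. Finally,
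\[
\sqrt{n\epsilon^{d+2}}\,D_{\epsilon,n}f(p)=\sum_{j=1}^nZ_j,\qquad Z_j=N^{-1/2}F_\epsilon(Y_j).
\]

(a) We have $n\E Z_1^2=\int F_\epsilon^2g_\epsilon\to s^2$ and $n(\E Z_1)^2=O(\epsilon^d)$. If $N\to\infty$, then for each $\eta>0$
\[
n\E\bigl[Z_1^2;|Z_1|>\eta\bigr]\le C\int_{\{F_*>\eta\sqrt N\}}F_*^2\to0,
\]
so the Lindeberg--Feller theorem applies.

(b) Note that $\E|F_\epsilon(Y_1)|\le C\epsilon^d$. If $N\to0$ along a subsequence, then $\E|\sum Z_j|\le C\sqrt N\to0$, and the limit is degenerate. If $N\to c\in(0,\infty)$ along a subsequence, then $Z_1\to0$ in probability, while Fatou's lemma gives, for small $\eta$,
\[
\liminf n\mathbb P(|Z_1|>\eta)\ge c\,g(p)\,\bigl|\{t\in\A(p):|F_0(t)|>\eta\sqrt c\}\bigr|>0 .
\]
This is impossible, because shifted row sums of an infinitesimal array can have a normal limit only if $\sum_j\mathbb P(|Z_j|>\eta)\to0$ \cite[\S\S25--26]{GnK}. Hence $N\to\infty$.

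Since $|\E e^{iZ_1}|^{2n}$ has a positive limit, the sequence
\[
n\bigl(1-|\E e^{iZ_1}|^2\bigr)=\int g_\epsilon(t)\,\E\Bigl[N\Bigl(1-\cos\frac{F_\epsilon(t)-F_\epsilon(Y_1)}{\sqrt N}\Bigr)\Bigr]dt
\]
is bounded. As $F_\epsilon(Y_1)\to0$ in probability, Fatou's lemma shows that its lower limit is at least $s^2/2$.
\end{proof}

\begin{remark}\label{rem:nec}
Apply (b) at an interior point with $g(p)>0$ to $d$ functions with independent gradients. It shows that the CLT holds there for all smooth $f$ only if $|t|K\in L^2$. The proof of (a) also covers $f$ of quadratic growth, provided $(|t|+|t|^2)K\in L^2$, which follows from~\eqref{eq:ARTmoment}.
\end{remark}

From now on $0\le\theta\le1$, $f$ has bounded $C^{2,\theta}$ norm and $g$ has bounded $C^{1,\theta}$ norm. The H\"older exponent $0$ means continuity. At a given $p$ put
\[
v=g(p)\nabla f(p),\qquad B(t)=(\nabla f(p)\cdot t)(\nabla g(p)\cdot t)+\tfrac12g(p)\,t^T\nabla^2f(p)\,t .
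\]

\begin{lemma}\label{lem:taylor}
If $\int|t|^{2+\theta}|K|\,dt<\infty$ and $p\in S$, then
\[
D_\epsilon f(p)-\int_{(S-p)/\epsilon}K(-t)\bigl(\epsilon^{-1}v\cdot t+B(t)\bigr)\,dt
\]
is $O(\epsilon^\theta)$ and tends to $0$. At an interior point the same is true with the integral taken over $\R^d$.
\end{lemma}

\begin{proof}
Let $R(x)=(f(p+x)-f(p))g(p+x)-v\cdot x-B(x)$. Then $R(x)=o(|x|^2)$ at $0$. Also $|R(x)|\le C|x|^{2+\theta}$, by Taylor's theorem for $|x|\le1$ and by boundedness of $f,g$ for $|x|\ge1$. The difference in the statement is $\epsilon^{-2}\int_{(S-p)/\epsilon}K(-t)R(\epsilon t)\,dt$, so the first claim follows by dominated convergence. At an interior point, $|t|\ge c/\epsilon$ off $(S-p)/\epsilon$, and there $|\epsilon^{-1}v\cdot t+B(t)|\le C\epsilon^\theta|t|^{2+\theta}$.
\end{proof}

\section{Sample points on domains with curved boundary}\label{sec:bdy}

Let $d\ge2$ and let $S$ be the closure of an open set with $C^2$ boundary. At $p\in\partial S$ let $\nu$ be the inward unit normal, so that $\A(p)=\{t\cdot\nu>0\}$. Near the origin
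\[
S-p=\{x+z\nu:\ x\in\nu^\perp,\ z\ge\gamma_p(x)\}.
\]
Put $Q(x)=\frac12x^T\nabla^2\gamma_p(0)x$. The rank $\kappa(p)$ of $Q$ is the number of non-zero principal curvatures. On $\partial S$, ``almost every'' refers to surface measure.

\begin{definition}
For $p\in S$ let
\begin{align*}
N_Kf(p)&=\int_{\A(p)}K(-t)\,v\cdot t\,dt,\\
\Delta_{K,S}f(p)&=\int_{\A(p)}K(-t)B(t)\,dt-\int_{\nu^\perp}K(-x)(v\cdot x)Q(x)\,dx,\\
\Err_\epsilon(p)&=D_\epsilon f(p)-\epsilon^{-1}N_Kf(p)-\Delta_{K,S}f(p).
\end{align*}
The integral over $\nu^\perp$ is with respect to $(d-1)$-dimensional measure, and is omitted at interior points.
\end{definition}

This is the operator of \cite[Theorem 4.11]{ART}, except that our curvature term carries a factor $g(p)/2$ which is absent from the formula printed there.

Let $\Sp$ be the unit sphere, with surface measure $d\sigma$, and write $k_r(\sigma)=K(-r\sigma)$. For $2\le q\le\infty$, with conjugate exponent $q'$, set
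\begin{equation}\label{eq:norm}
\|K\|_{q,\theta}=\int_0^\infty r^{d+1}(1+r^\theta)\|k_r\|_{L^q(\Sp)}\,dr,\qquad \beta=1+(1+\theta)q' .
\end{equation}
If $\beta>2$, the class $C^\beta$ means $C^{m,\beta-m}$, where $m$ is the largest integer less than $\beta$. If $\beta=2$ it means $C^2$, and $m=2$. Finally let
\[
\alpha(p)=\begin{cases}\theta&\text{if $p$ is interior or }\kappa(p)=0,\\[2pt] \min\bigl\{\theta,\frac{\kappa(p)-1}2\bigr\}&\text{if }\kappa(p)\ge1 .\end{cases}
\]

\begin{theorem}\label{thm:main}
Suppose $\|K\|_{q,\theta}<\infty$ and $\partial S$ is of class $C^\beta$.
\begin{enumerate}
\item[(a)] There is a set $\Gamma\subset S$, independent of $f$ and $g$, which contains every interior point and almost every boundary point, and has the following property. For $p\in\Gamma$ the integrals defining $\Delta_{K,S}f(p)$ converge absolutely and, with $\alpha=\alpha(p)$,
\[
\Err_\epsilon(p)=O(\epsilon^\alpha)\qquad\text{as }\epsilon\to0 .
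\]
If $\alpha=0$ or $\alpha<\theta$, then $\Err_\epsilon(p)=o(\epsilon^\alpha)$.
\item[(b)] If the integral in~\eqref{eq:norm} is finite with $C^{0,\theta}(\Sp)$ in place of $L^q(\Sp)$, then (a) holds with $\Gamma=S$ and $\alpha=\theta$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:main}
In either case of Theorem~\ref{thm:main}, suppose also $|t|K\in L^2$. Let $p\in\Gamma$ and
\[
\Xi_n=D_{\epsilon_n,n}f(p)-\epsilon_n^{-1}N_Kf(p)-\Delta_{K,S}f(p).
\]
If $n\epsilon_n^{d+2}\to\infty$, then $\Xi_n\to0$ in probability. If $n\epsilon_n^d\to\infty$ and $n\epsilon_n^{d+2+2\alpha}\to0$, then
\[
\sqrt{n\epsilon_n^{d+2}}\ \Xi_n\overset{\text{dist}}\longrightarrow s\mathcal Z,
\]
with $s$ as in~\eqref{eq:s}. When $\alpha=0$ or $\alpha<\theta$, the sequence $n\epsilon_n^{d+2+2\alpha}$ need only be bounded.
\end{cor}

\begin{proof}
We have $\Xi_n=(D_{\epsilon_n,n}f(p)-D_{\epsilon_n}f(p))+\Err_{\epsilon_n}(p)$. Apply Theorem~\ref{thm:clt}(a) to the first term and Theorem~\ref{thm:main} to the second.
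\end{proof}

\begin{remark}
For $q=\infty$ the boundary is $C^{2,\theta}$, and $\|K\|_{\infty,0}<\infty$ is the radial majorant condition of~\cite{ART}. So the case $q=\infty$, $\theta=0$ of (b) contains \cite[Theorem 4.11]{ART}, and the same case of (a) removes its continuity hypothesis. Part (b) covers all radial kernels with a moment of order $2+\theta$.

If $K$ has compact support and $|t|K\in L^2$, then Cauchy--Schwarz gives~\eqref{eq:standing} and $\|K\|_{2,1}<\infty$. For such kernels on a smooth domain, the necessary condition of Remark~\ref{rem:nec} is therefore sufficient at almost every boundary point.
\end{remark}

We prove Theorem~\ref{thm:main} one sphere at a time. For $p\in\partial S$, a Borel function $k$ on $\Sp$, and $\delta>0$, let
\begin{align*}
W_\delta k(p)&=\frac1\delta\int_\Sp k(\sigma)\bigl(\one_{\{\sigma\cdot\nu>0\}}-\one_{S-p}(\delta\sigma)\bigr)\,d\sigma,&
W_0k(p)&=\int_{\Sp_\nu}kQ .
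\end{align*}
Here $\Sp_\nu=\Sp\cap\nu^\perp$ carries $(d-2)$-dimensional Hausdorff measure. The following is proved in Section~\ref{sec:lens}.

\begin{prop}\label{prop:key}
Let $\partial S$ be $C^\beta$, $p_0\in\partial S$ and $\alpha=\alpha(p_0)$. Put
\[
Mk(p)=\int_{\Sp_\nu}|kQ|+\sup_{\delta>0}\delta^{-\alpha}|W_\delta k(p)-W_0k(p)|,
\]
understood as $\infty$ if the first term is. There are a neighborhood $V$ of $p_0$ in $\partial S$ and a constant $C$ such that, with $V_0=\{p\in V:\kappa(p)=\kappa(p_0)\}$,
\[
\int_{V_0}Mk\le C\|k\|_q\qquad\text{for all Borel }k\in L^q(\Sp).
\]
If $\alpha=0$ or $\alpha<\theta$, then also $W_\delta k-W_0k=o(\delta^\alpha)$ a.e.\ on $V_0$.
\end{prop}

Suprema over $\delta$ of jointly Borel functions are Lebesgue measurable, which justifies the uses of Fubini's theorem below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:taylor} deals with interior points. At a boundary point the same lemma and polar coordinates give
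\begin{equation}\label{eq:polar}
\Err_\epsilon(p)=-\int_0^\infty r^{d+1}\Bigl[(W_{\epsilon r}-W_0)\bigl((v\cdot\sigma)k_r\bigr)+\epsilon r\,W_{\epsilon r}(Bk_r)\Bigr]dr+O(\epsilon^\theta),
\end{equation}
provided the curvature integral converges absolutely. The last term also tends to $0$.

Countably many sets $V_0$ cover $\partial S$, so for (a) we may work in one of them. By Proposition~\ref{prop:key} and Fubini's theorem, almost every $p\in V_0$ satisfies
\begin{equation}\label{eq:good}
\int_0^\infty r^{d+1}(1+r^\theta)M(\pi k_r)(p)\,dr<\infty
\end{equation}
for each monomial $\pi(\sigma)$ of degree $1$ or $2$. When $\alpha=0$ or $\alpha<\theta$, almost every $p$ also satisfies $(W_\delta-W_0)(\pi k_r)(p)=o(\delta^\alpha)$ for a.e.\ $r$. These conditions, which do not involve $f$ or $g$, define $\Gamma$.

By~\eqref{eq:good} the curvature integral converges absolutely, and the first term in the bracket of~\eqref{eq:polar} contributes $O(\epsilon^\alpha)$. By dominated convergence it contributes $o(\epsilon^\alpha)$ in the stated cases. For the second term use
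\[
\delta|W_\delta k|\le C\min(1,\delta)\,(\|k\|_q+Mk).
\]
Since $\min(1,\delta)\le\delta^\theta$, its contribution is $O(\epsilon^\theta)$, and it tends to $0$ by dominated convergence. This proves (a).

Part (b) follows in the same way from Lemma~\ref{lem:cone}(c) below. With $\alpha=\theta$, that lemma gives $Mk\le C\|k\|_{C^{0,\theta}}$ and $W_\delta k\to W_0k$ at every boundary point.
\end{proof}

\section{Averages between the boundary and its tangent plane}\label{sec:lens}

Write $\partial S$ near $p_0$ as a graph over $3U$, where $U\subset\R^{d-1}$ is a small cube centered at the parameter of $p_0$. Let $V$ be the part over $U$. We identify $p$ with its parameter $y$, and write $\partial_i=\partial/\partial y_i$ and $e_i$ for the coordinate vectors. For $\xi\in\R^d$, $\xi'$ is the projection of $\xi$ onto $\nu^\perp$. In the lemmas $0<\delta\le\delta_0$, and the constants $C$ and $\delta_0$ do not depend on $y\in U$ or on $k$.

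The Weingarten equations give bounded vectors $w_i(y)$ with
\begin{equation}\label{eq:wein}
Q(x)=\sum_{i=1}^{d-1}(x\cdot w_i)(x\cdot\partial_i\nu),\qquad x\in\nu^\perp .
\end{equation}
Consequently
\begin{equation}\label{eq:G}
\int_{\Sp_\nu}|kQ|\le C\,Gk(y),\quad\text{where}\quad Gk(y)=\sum_i\int_{\Sp_{\nu(y)}}|k(\sigma)|\,|\sigma\cdot\partial_i\nu(y)| .
\end{equation}

The condition $\delta\sigma\in S-p$ reads $\sigma\cdot\nu\ge\delta^{-1}\gamma_p(\delta\sigma')$. Let $P$ be the Taylor polynomial of $\gamma_p$ of degree $m$. Define $W^P_\delta$ and $W^Q_\delta$ like $W_\delta$, with $P$ or $Q$ in place of $\gamma_p$ in this condition. Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi(r)r^{d-1}dr=1$, and $\chi_1\in C_c^\infty(\frac14,3)$ equal to $1$ on $[\frac12,2]$. Extend $k$ to $\R^d$ by
\[
h(t)=\chi(|t|)\,k(t/|t|).
\]

\begin{lemma}\label{lem:cone}
The following hold at every $y\in U$.
\begin{enumerate}
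\item[(a)] $|W_\delta k-W_\delta^Pk|\le C\delta^\theta\|k\|_q$ and $|W_\delta k-W_\delta^Qk|\le C\|k\|_q$. Both differences tend to $0$ with $\delta$.
\item[(b)] Let $u_0(x)=\chi_1(|x|)Q(x)/|x|$. There are smooth functions $u_\delta$ on $\nu^\perp$, supported in $\{|x|\le3\}$, with $\|u_\delta-u_0\|_{C^{d+1}}\le C\delta$ and
\begin{equation}\label{eq:cone}
W_\delta^Pk=\frac1\delta\int_{\nu^\perp}\int_0^{\delta u_\delta(x)}h(x+z\nu)\,dz\,dx .
\end{equation}
Also $W_0k=\int_{\nu^\perp}u_0h$ whenever the left side is defined.
\item[(c)] If $k\in C^{0,\theta}(\Sp)$, then $|W_\delta k-W_0k|\le C\delta^\theta\|k\|_{C^{0,\theta}}$ and $W_\delta k\to W_0k$. The same holds for $W_\delta^P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parametrize the meridian through $e\in\Sp_\nu$ by $\sigma=\sqrt{1-z^2}\,e+z\nu$. The function $z-\delta^{-1}P(\delta\sigma')$ differs from $z$ by $O(\delta)$, and its derivative is at least $\frac12$ for $|z|\le\frac12$. The same holds for $Q$.

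(a) It follows that if $|\gamma_p-P|\le\delta\eta$ on $\{|x|\le\delta\}$, the indicator functions in $W_\delta$ and $W_\delta^P$ differ only on a set $E$ of measure at most $C\eta$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\frac1\delta\int_E|k|\le C\delta^{-1}\eta^{1/q'}\|k\one_E\|_q .
\end{equation}
We may take $\eta=C\delta^{\beta-1}$, and $\eta=o(\delta)$ if $\beta=2$. For $Q$ in place of $P$ we may take $\eta=C\delta^{q'}$ if $q<\infty$, since $1+q'\le\min(\beta,3)$, and $\eta=o(\delta)$ if $q=\infty$. As $\|k\one_E\|_q\to0$ when $q<\infty$, all the claims follow.

(b) Each meridian contains exactly one point with $\sigma\cdot\nu=\delta^{-1}P(\delta\sigma')$. Write it as $c(e+\delta u\nu)$ with $c=(1+\delta^2u^2)^{-1/2}$. The equation becomes
\[
u=c^{-1}\delta^{-2}P(\delta ce).
\]
The right side is smooth in $\delta$, $u$, $e$ and the coefficients of $P$, including at $\delta=0$, where it equals $Q(e)$. The implicit function theorem gives a smooth solution $u(\delta,e)$ with $u(0,e)=Q(e)$ and uniformly bounded derivatives.

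Put $u_\delta(x)=\chi_1(|x|)|x|\,u(\delta,x/|x|)$. Then~\eqref{eq:cone} is integration in polar coordinates over the cone generated by the region defining $W^P_\delta$. The cutoff $\chi_1$ has no effect, because $h(x+z\nu)=0$ when $|z|\le C\delta|x|$ and $|x|\notin[\frac12,2]$. The formula for $W_0$ follows from polar coordinates in $\nu^\perp$.

(c) The right side of~\eqref{eq:cone} equals $\int_0^1\int_{\nu^\perp}u_\delta(x)h(x+\delta wu_\delta(x)\nu)\,dx\,dw$. Compare this with $\int u_0h$, and use (a).
\end{proof}

The next lemma gives convergence without a rate. Its proof shows that most of the region defining $W_\delta^Q$ is swept out by nearby tangent planes.

\begin{lemma}\label{lem:sweep}
Let $k\in L^q(\Sp)$ be Borel.
\begin{enumerate}
\item[(a)] $\|Gk\|_{L^q(2U)}\le C\|k\|_q$. There are smooth $k^{(l)}\to k$ in $L^2(\Sp)$ with $G(k-k^{(l)})\to0$ a.e.
\item[(b)] $\int_U\sup_{\delta\le\delta_0}|W_\delta k|\le C\|k\|_q$, and $W_\delta k\to W_0k$ a.e.\ on $U$.
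\end{enumerate}
\end{lemma}

\begin{proof}
Restrict $\nu$ to a segment $y+\tau e_i$, $\tau\in I$. Choose rotations $O(\tau)$, of class $C^1$ in $\tau$, which carry a fixed equator onto $\Sp_{\nu(\tau)}$. The map $(\tau,e)\mapsto\sigma=O(\tau)e$ has Jacobian $|\dot Oe\cdot\nu|=|\sigma\cdot\dot\nu|$. So the area formula gives, for Borel $F\ge0$,
\begin{equation}\label{eq:area}
\int_I\int_{\Sp_{\nu(\tau)}}F(\tau,\sigma)\,|\sigma\cdot\dot\nu(\tau)|\;d\tau
=\int_\Sp\ \sum_{\tau\in I:\ \sigma\cdot\nu(\tau)=0}F(\tau,\sigma)\,d\sigma .
\end{equation}

(a) Let $q<\infty$. Then $\dot\nu$ is H\"older continuous with exponent $q'-1=1/(q-1)$. If $\tau_1<\dots<\tau_L$ are zeros of $\sigma\cdot\nu(\tau)$, Rolle's theorem gives
\[
|\sigma\cdot\dot\nu(\tau_j)|^{q-1}\le C(\tau_{j+1}-\tau_j),\qquad j<L.
\]
Hence the sum of $|\sigma\cdot\dot\nu|^{q-1}$ over all zeros is at most $C$. Take $F=|k|^q|\sigma\cdot\dot\nu|^{q-1}$ in~\eqref{eq:area}, use H\"older's inequality on $\Sp_\nu$, and integrate in the other coordinates of $y$. This proves the bound. Any smooth $k^{(l)}$ with $\|k-k^{(l)}\|_q\le2^{-l}$ then have the required property.

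Let $q=\infty$. Choose smooth $k^{(l)}\to k$ a.e.\ with $|k^{(l)}|\le\|k\|_\infty$, and let $Z$ be the null set on which convergence fails. By~\eqref{eq:area}, $G\one_Z(y)=0$ for a.e.\ $y$. At such $y$ we have $Gk\le C\|k\|_\infty$, and $G(k-k^{(l)})\to0$ by dominated convergence.

(b) Let $\omega$ be the modulus of continuity of $\nabla\nu$ on $2U$. Suppose the integrand of $W_\delta^Qk(y)$ is non-zero at $\sigma$. Then $|\sigma\cdot\nu|\le\delta|Q(\sigma')|$, so by~\eqref{eq:wein} there is an $i$ with
\[
|\sigma\cdot\nu(y)|\le C_1\delta\,|\sigma\cdot\partial_i\nu(y)| .
\]
If $|\sigma\cdot\partial_i\nu(y)|>2\omega(2C_1\delta)$, then on $|\tau|\le2C_1\delta$ the derivative of $\sigma\cdot\nu(y+\tau e_i)$ keeps its sign and at least half its size. This function therefore has a zero there. Otherwise $\sigma$ lies in the band
\[
E'=\{\sigma:|\sigma\cdot\nu(y)|\le2C_1\delta\,\omega(2C_1\delta)\}.
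\]
Thus~\eqref{eq:area} yields
\[
|W_\delta^Qk(y)|\le\sum_i\frac1\delta\int_{-2C_1\delta}^{2C_1\delta}Gk(y+\tau e_i)\,d\tau+\frac1\delta\int_{E'}|k| .
\]
The band has measure $O(\delta^{q'})$ if $q<\infty$ and $o(\delta)$ if $q=\infty$. As in~\eqref{eq:holder}, the last term is at most $C\|k\|_q$ and tends to $0$.

The maximal bound now follows from (a), Lemma~\ref{lem:cone}(a) and the one-dimensional Hardy--Littlewood theorem. Lebesgue's differentiation theorem gives $\limsup_{\delta\to0}|W_\delta k|\le CGk$ a.e. Apply this to $k-k^{(l)}$, and use~\eqref{eq:G} and Lemma~\ref{lem:cone}(c). Almost everywhere,
\[
\limsup_{\delta\to0}|W_\delta k-W_0k|\le CG(k-k^{(l)})\to0\qquad(l\to\infty).\qedhere
\]
\end{proof}

When the normal moves in two or more directions we gain a rate.

\begin{lemma}\label{lem:fourier}
Let $0<\alpha\le\min\{\theta,(\kappa(p_0)-1)/2\}$. If $U$ is small enough, then for all Borel $k\in L^q(\Sp)$
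\[
\int_U\sup_{\delta\le\delta_0}\delta^{-\alpha}|W_\delta^Pk-W_0k|\,dy\le C\|k\|_2 .
\]
\end{lemma}

\begin{proof}
For the approximations of Lemma~\ref{lem:sweep}(a), $W^P_\delta k^{(l)}\to W^P_\delta k$ everywhere and $W_0k^{(l)}\to W_0k$ a.e. By Fatou's lemma we may therefore assume that $k$ is smooth.

\emph{Step 1: averaging over the normal.} Let $\mu$ be the image under $\nu$ of Lebesgue measure on $2U$, and let $\kappa=\kappa(p_0)$. Some $\kappa\times\kappa$ minor of $\nabla\nu$ is non-zero at $p_0$. So for small $U$, some $\kappa$ components of $\nu$ and $d-1-\kappa$ components of $y$ form a $C^1$ coordinate system on $3U$. Since $1+2\alpha\le\kappa$, it follows that
\begin{equation}\label{eq:frost}
\mu(\mathcal B)\le C\rho^{1+2\alpha}\quad\text{for every ball $\mathcal B$ of radius }\rho .
\end{equation}
Let $A_0=\{|\xi|\le1\}$ and $A_j=\{2^{j-1}<|\xi|\le2^j\}$, and define $h_j$ by $\hat h_j=\hat h\one_{A_j}$. Put
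\begin{gather*}
a_j(\nu)=\int_{A_j}\frac{|\hat h(\xi)|}{(1+|\xi'|)^d}\,d\xi,\qquad a_*=\sup_j2^{j\alpha}a_j,\\
b(\nu)^2=\sup_{\rho>0}\rho^{-1-2\alpha}\int_{|\xi'|<\rho|\xi|}|\hat h|^2\,d\xi .
\end{gather*}
By~\eqref{eq:frost}, $\mu\{\nu:|\xi'|\le2^i\}\le C(2^i/(1+|\xi|))^{1+2\alpha}$ for $i\ge0$. Summing over $i$, with $1+2\alpha<d$, gives
\[
\int(1+|\xi'|)^{-d}d\mu(\nu)\le C(1+|\xi|)^{-1-2\alpha}.
\]
Also $\int_{A_j}(1+|\xi'|)^{-d}d\xi\le C2^j$. By Cauchy--Schwarz,
\begin{equation}\label{eq:aj}
\|a_j\|_{L^2(\mu)}\le C2^{-j\alpha}\|h_j\|_2,\qquad\text{and so}\qquad\|a_*\|_{L^2(\mu)}\le C\|k\|_2 .
\end{equation}

Let $\mu_h$ be the sum of the images of $|\hat h|^2d\xi$ under $\xi\mapsto\pm\xi/|\xi|$. If $b(\nu)>\lambda$, then by~\eqref{eq:frost} some ball $\mathcal B$ centered at $\nu$ has $\mu(5\mathcal B)\le C\lambda^{-2}\mu_h(\mathcal B)$. The Vitali covering lemma gives $\mu\{b>\lambda\}\le C\lambda^{-2}\|k\|_2^2$. As $\mu$ is finite,
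\begin{equation}\label{eq:b}
\int(a_*+b)\,d\mu\le C\|k\|_2 .
\end{equation}
We also note that, by Fourier inversion, if $\psi$ is supported in $\{|x|\le3\}$ and $\partial^\iota$ is a derivative in $\R^d$, then
\begin{equation}\label{eq:trace}
\Bigl|\int_{\nu^\perp}\psi\,\partial^\iota h_j\Bigr|\le C\|\psi\|_{C^d}\,2^{j|\iota|}a_j(\nu).
\end{equation}

\emph{Step 2: high frequencies.} Fix $y$ and $\delta$, choose $J$ with $2^J\le1/\delta<2^{J+1}$, and write $\tau=\xi\cdot\nu$. By~\eqref{eq:cone}, $W_\delta^Pk=\int h\ell$ for a function $\ell$ with $\|\ell\|_2\le C\delta^{-1/2}$. We have $\int h_j\ell=(2\pi)^{-d}\int_{A_j}\hat h\Lambda$, where
\[
\Lambda(\xi)=\int\ell(t)e^{i\xi\cdot t}dt=\int_0^1\int_{\nu^\perp}u_\delta(x)\,e^{i\xi'\cdot x+i\delta\tau wu_\delta(x)}\,dx\,dw .
\]
Let $C_0>2\sup|\nabla u_\delta|$ be a constant. If $|\xi'|\ge C_0\delta|\xi|$, then the phase divided by $|\xi'|$ has gradient of length at least $\frac12$, and bounded derivatives up to order $d+1$. Integrating by parts $d$ times gives $|\Lambda(\xi)|\le C(1+|\xi'|)^{-d}$. On the remaining cone, Cauchy--Schwarz and Plancherel give
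\[
\int_{|\xi'|<C_0\delta|\xi|}|\hat h\Lambda|\le C\delta^{\frac12+\alpha}\,b\,\|\ell\|_2\le C\delta^\alpha b .
\]
Together with~\eqref{eq:trace}, this shows
\[
\sum_{j>J}\Bigl|\int h_j\ell-\int_{\nu^\perp}u_0h_j\Bigr|\le C\delta^\alpha b+C\sum_{j>J}a_j\le C\delta^\alpha(a_*+b).
\]

\emph{Step 3: low frequencies.} If $\delta|\tau|\le1$, then in the norm of $C^d(\nu^\perp)$
\[
\int_0^1u_\delta\,e^{i\delta\tau wu_\delta}\,dw=u_0+\frac{i\delta\tau}2u_0^2+O(\delta+\delta^2\tau^2).
\]
Put $T_j=\int_{\nu^\perp}u_0^2\,\partial_\nu h_j$. For $j\le J$ it follows that
\[
\Bigl|\int h_j\ell-\int_{\nu^\perp}u_0h_j-\frac\delta2T_j\Bigr|\le C(\delta+\delta^24^j)a_j .
\]
Since $0<\alpha\le1$, these errors sum to at most $C\delta^\alpha a_*$. Combining this with Step 2,
\[
|W_\delta^Pk-W_0k|\le C\delta^\alpha(a_*+b)+\delta\Bigl|\sum_{j\le J}T_j\Bigr| .
\]
If $\alpha<1$, the last term is at most $C\delta^\alpha a_*$, because $|T_j|\le C2^ja_j$ by~\eqref{eq:trace}. Then~\eqref{eq:b} completes the proof. If $\alpha=1$ this bound loses a logarithm, and we use Lemma~\ref{lem:end} instead.
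\end{proof}

\begin{lemma}\label{lem:end}
In the preceding proof, if $\alpha=1$ then $\sup_J|\sum_{j\le J}T_j|$ has norm at most $C\|k\|_2$ in $L^2(U)$.
\end{lemma}

\begin{proof}
Here $\theta=1$, so $\beta\ge3$ and $\nu\in C^{1,1}$. As $y_i$ varies, the point $x\in\nu^\perp$ moves with normal velocity $-x\cdot\partial_i\nu$. So for $F\in C_c^\infty(\R^d)$
\begin{equation}\label{eq:deriv}
\partial_i\int_{\nu(y)^\perp}F=-\int_{\nu(y)^\perp}(x\cdot\partial_i\nu)\,(\nu\cdot\nabla F)\,dx .
\end{equation}
By~\eqref{eq:wein}, $u_0^2$ is a linear combination, with bounded coefficients depending on $y$, of finitely many functions $(x\cdot\partial_i\nu)\psi(x)$. Here $\psi(t)=\chi_1(|t|)^2|t|^{-2}\pi(t)$ with $\pi$ a cubic monomial, so $\psi$ does not depend on $y$. Fix $i$, $\psi$, and a smooth cutoff $\zeta$ supported in $2U$ and equal to $1$ near $U$. Let
\[
R_j(y)=\zeta(y)\int_{\nu(y)^\perp}\psi h_j,\qquad F_j=\partial_iR_j,\qquad c_j=\|h_j\|_2 .
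\]
By~\eqref{eq:deriv} and~\eqref{eq:trace}, on $U$ we have
\[
\int_{\nu^\perp}(x\cdot\partial_i\nu)\psi\,\partial_\nu h_j=-F_j+O(a_j).
\]
Since $\sum a_j\le2a_*$, it suffices to bound $\sup_J|\sum_{j\le J}F_j|$. We use the standard device of comparing partial sums with averages.

Applying~\eqref{eq:deriv} up to twice, and then~\eqref{eq:trace}, gives $|\partial_i^lR_j|\le C2^{lj}a_j$ a.e.\ for $l=0,1,2$. So by~\eqref{eq:aj}
\[
\|\partial_i^lR_j\|_2\le C2^{(l-1)j}c_j .
\]
For $j\le j'$ this gives
\[
|\langle F_j,F_{j'}\rangle|=|\langle\partial_i^2R_j,R_{j'}\rangle|\le C2^{j-j'}c_jc_{j'}.
\]
Hence $F=\sum F_j$ converges in $L^2$, with $\|F\|_2\le C\|k\|_2$. Let $\mathcal A_J$ denote averaging over the segment from $y$ to $y+2^{-J}e_i$. Then
\[
\|F_j-\mathcal A_JF_j\|_2\le2^{-J}\|\partial_i^2R_j\|_2,\qquad\|\mathcal A_JF_j\|_2\le2^{J+1}\|R_j\|_2 .
\]
Use the first bound for $j\le J$ and the second for $j>J$. We obtain
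\[
\sum_J\Bigl\|\sum_{j\le J}F_j-\mathcal A_JF\Bigr\|_2^2\le C\sum_J\Bigl(\sum_j2^{-|j-J|}c_j\Bigr)^2\le C\|k\|_2^2 .
\]
Finally, $\|\sup_J|\mathcal A_JF|\|_2\le C\|F\|_2$ by the Hardy--Littlewood theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The first term of $Mk$ is controlled by~\eqref{eq:G} and Lemma~\ref{lem:sweep}(a). So is the supremum over $\delta\ge\delta_0$, since there $|W_\delta k|\le C\|k\|_q$. It remains to consider $\delta\le\delta_0$. If $\alpha=0$, apply Lemma~\ref{lem:sweep}(b).

Suppose $\alpha>0$ and $\kappa(p_0)=0$, so $\alpha=\theta$. The Hessian of the function whose graph is $V$ vanishes on $V_0$. The gradient of a $C^1$ function vanishes a.e.\ on its zero set, so all derivatives of orders $2,\dots,m$ vanish a.e.\ on $V_0$. At such points $P=0$, hence $W_\delta^Pk=W_0k=0$, and Lemma~\ref{lem:cone}(a) gives the result.

Suppose $\alpha>0$ and $\kappa(p_0)\ge2$. The maximal bound follows from Lemmas~\ref{lem:cone}(a) and~\ref{lem:fourier}. If $\alpha<\theta$, apply Lemma~\ref{lem:fourier} to $k-k^{(l)}$, Lemma~\ref{lem:cone}(c) to $k^{(l)}$, and Lemma~\ref{lem:cone}(a) to $k$. This gives
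\[
\int_U\limsup_{\delta\to0}\delta^{-\alpha}|W_\delta k-W_0k|\le C\|k-k^{(l)}\|_2\to0 .\qedhere
\]
\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharp}

We first show that the errors $o(1)$ for $\kappa=1$ and $o(\epsilon^{1/2})$ for $\kappa=2$ cannot be improved. The kernels used satisfy both~\eqref{eq:ARTmoment} and the kernel hypotheses of \cite[Theorem 4.11]{ART}.

\begin{theorem}\label{thm:sharp}
Let $d\in\{2,3\}$, let $\partial S$ be $C^{2,1}$, and let $f,g$ be as above with $\theta=1$. Suppose $\eta_n>0$ and $\liminf\eta_n=0$. Then there is a continuous, even, non-negative kernel $K$ of compact support with
\[
\limsup_{n\to\infty}\frac{|\Err_{\epsilon_n}(p)|}{\eta_n\epsilon_n^{(d-2)/2}}=\infty
\]
at almost every $p\in\partial S$ where $Q\ne0$ and $v$ has a non-zero tangential component. The operators $N_K$ and $\Delta_{K,S}$ are those of a smooth radial kernel.
\end{theorem}

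\begin{proof}
Choose a smooth $\phi$ supported in $[1,2]\cup[3,4]$ with
\[
\int\phi(r)r^d\,dr=\int\phi(r)r^{d+1}\,dr=0,\qquad\int_3^4\phi(r)r^d\,dr=1,
\]
and a smooth, radial, compactly supported $K_0(t)\ge|\phi(|t|)|$. We take
\[
K(t)=K_0(t)+\phi(|t|)k(t/|t|),
\]
with $k$ continuous and even and $|k|\le1$. By the vanishing moments of $\phi$, $N_K=N_{K_0}$ and $\Delta_{K,S}=\Delta_{K_0,S}$. Apply Theorem~\ref{thm:main}(b) to $K_0$ and~\eqref{eq:polar} to $K-K_0$, noting that $W_\delta(Bk)$ is bounded in $\delta$. We get $\Err_\epsilon(p)=-L_\epsilon+O(\epsilon)$, where
\begin{align*}
L_\epsilon&=\frac1\epsilon\int_\Sp k(\sigma)(v\cdot\sigma)\Psi_\epsilon(\sigma)\,d\sigma,\\
\Psi_\epsilon(\sigma)&=\int\phi(r)r^d\bigl(\one_{\{\sigma\cdot\nu>0\}}-\one_{S-p}(\epsilon r\sigma)\bigr)dr .
\end{align*}

We choose $k$ at random. Pick increasing $n_l$ with $\eta_{n_l}\le4^{-l}$ and $\epsilon_{n_l}\le16^{-l}$, and put $\rho_l=\epsilon_{n_l}/l$. For each $l$ take a maximal family of disjoint caps of radius $\rho_l$ that is invariant under $\sigma\mapsto-\sigma$. On the $i$th antipodal pair place an even continuous bump $0\le b_{l,i}\le1$ with integral at least $c\rho_l^{d-1}$. Let
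\[
k=\sum_{l\ge1}2^{-l}\sum_iU_{l,i}\,b_{l,i},
\]
where the $U_{l,i}$ are independent and uniform on $[-1,1]$.

Fix $p$ as in the statement, and $e\in\Sp_\nu$ with $(v\cdot e)Q(e)\ne0$. For a small $c_0>0$ and all small $\epsilon$, the ratio $\gamma_p(\epsilon r\sigma')/(\epsilon^2r^2Q(e))$ lies in $[0.9,1.1]$ whenever $1\le r\le4$ and $\sigma$ is within $c_0$ of $\pm e$. Consider the band
\[
\Omega=\Bigl\{\sigma:\ |\sigma-e|<c_0,\ \ 2.3<\frac{\sigma\cdot\nu}{\epsilon Q(e)}<2.6\Bigr\}.
\]
On $\Omega$ the difference of indicator functions in $\Psi_\epsilon$ is $0$ for $r\in[1,2]$ and $\operatorname{sgn}Q(e)$ for $r\in[3,4]$. On $-\Omega$ it is $0$ for all $r\in[1,4]$. So $\Psi_\epsilon=\operatorname{sgn}Q(e)$ on $\Omega$ and $\Psi_\epsilon=0$ on $-\Omega$.

Let $\epsilon=\epsilon_{n_l}$ with $l$ large. Since $\rho_l/\epsilon\to0$, the band contains at least $c\rho_l^{2-d}$ caps of the $l$th family. The corresponding $U_{l,i}$ occur in $L_\epsilon$ with coefficients of modulus at least $c2^{-l}\epsilon^{-1}\rho_l^{d-1}$. These coefficients thus have Euclidean norm at least $c2^{-l}l^{-d/2}\epsilon^{(d-2)/2}$.

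By Ball's cube slicing theorem~\cite{Ball}, a sum $\sum c_iU_{l,i}$ has density at most $(\sum c_i^2)^{-1/2}$. Conditioning on the remaining variables gives
\[
\mathbb P\bigl(|L_\epsilon|\le3^{-l}\epsilon^{(d-2)/2}\bigr)\le Cl^{d/2}(2/3)^l .
\]
This is summable, and $\epsilon\le4^{-l}\epsilon^{(d-2)/2}$. By the Borel--Cantelli lemma, almost surely $|\Err_\epsilon(p)|\ge\frac123^{-l}\epsilon^{(d-2)/2}$ for all large $l$. By Fubini's theorem, almost every $k$ has this property at almost every such $p$. Since $\eta_{n_l}\le4^{-l}$, the theorem follows.
\end{proof}

\begin{cor}
Let $\kappa\in\{1,2\}$ and $d\ge\kappa+1$, and suppose $n\epsilon_n^{d+1+\kappa}$ is unbounded. Then there are smooth $S,f,g$ and a continuous, even, non-negative, compactly supported $K$ with the following properties. At every boundary point $\kappa(p)=\kappa$ and $N_Kf(p)=0$, but
\[
\sqrt{n\epsilon_n^{d+2}}\bigl(D_{\epsilon_n,n}f(p)-\Delta_{K,S}f(p)\bigr)
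\]
fails to be tight for $p$ in a subset of $\partial S$ of positive measure.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:sharp} to the unit ball of $\R^{\kappa+1}$ with the uniform distribution and $\eta_n=(n\epsilon_n^{d+1+\kappa})^{-1/2}$. Take $f$ with zero normal derivative and non-constant boundary values.

If $d>\kappa+1$, take the product of the ball with $\R^{d-\kappa-1}$, and let $f$ be independent of the new variables. In those variables, multiply $g$ by a smooth compactly supported density that is a positive constant near $0$, and $K$ by an even non-negative bump of integral one. Where the new variables are near $0$, and for small $\epsilon$, this multiplies $\Err_\epsilon$ by a positive constant.

In both cases the displayed variables have unbounded means for $p$ in a set of positive measure. Their variances are bounded by Theorem~\ref{thm:clt}(a), so they are not tight.
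\end{proof}

We finish by showing that the exponent $\beta$ cannot be lowered.

\begin{theorem}
Let $b\in(2,\beta)$ be a non-integer. There are a planar domain with $C^b$ boundary, smooth $f,g$, and a kernel with $\|K\|_{q,\theta}<\infty$, such that $\limsup_{\epsilon\to0}\epsilon^{-\theta}|\Err_\epsilon(p)|=\infty$ on a set of boundary points with $\kappa(p)=0$ that has positive measure.
\end{theorem}

\begin{proof}
Take a non-zero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$. Put $\rho_l=l^{-2}2^{-l}$ and
\[
\gamma(x)=\sum_{l\ge2}l^{-2}\rho_l^b\sum_{i\in\mathbb Z}\psi\Bigl(\frac{x-i2^{-l}}{\rho_l}\Bigr),\qquad S=\{x_2\ge\gamma(x_1)\}.
\]
The series converges in $C^b$. Let $Z$ be the set of $x\in[0,1]$ outside all the intervals $(i2^{-l},i2^{-l}+\rho_l)$. It has measure at least $1-\sum_{l\ge2}l^{-2}>0$, and $\gamma=\gamma'=\gamma''=0$ on $Z$.

Since $b<\beta$, we can choose $a\in[0,1/q)$, or $a=0$ if $q=\infty$, with $(b-1)(1-a)<1+\theta$. Let $K(-t)=|t_2|^{-a}$ for $1\le t_1\le3$ and $0<|t_2|\le1$, and $K=0$ elsewhere. Then $\|K\|_{q,\theta}<\infty$. Near $[0,1]\times\{0\}$ let $f=x_1$ and let $g$ be a positive constant. For $p=(x,0)$ with $x\in Z$, and small $\epsilon$,
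\[
\Err_\epsilon(p)=-\frac{g(p)}{(1-a)\epsilon}\int_1^3t_1\Bigl(\frac{\gamma(x+\epsilon t_1)}\epsilon\Bigr)^{1-a}dt_1 .
\]
When $\epsilon=2^{-l}$, the range of integration covers a whole bump of the $l$th generation. Hence $|\Err_\epsilon(p)|\ge c\,l^{-C}\epsilon^{(b-1)(1-a)-1}$, and the exponent of $\epsilon$ is less than $\theta$.
\end{proof}

\begin{thebibliography}{BQWZ12}

\bibitem[ART25]{ART} B.~Akwei, L.~G. Rogers, and A.~Teplyaev. Distributional convergence of the empirical Laplacians with integral kernels on domains with boundaries. arXiv:2503.05633, 2025.

\bibitem[Bal86]{Ball} K.~Ball. Cube slicing in $\mathbb R^n$. \emph{Proc. Amer. Math. Soc.}, 97:465--473, 1986.

\bibitem[BN03]{BN03} M.~Belkin and P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.}, 15:1373--1396, 2003.

\bibitem[BN08]{BN08} M.~Belkin and P.~Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. \emph{J. Comput. System Sci.}, 74:1289--1308, 2008.

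\bibitem[BP26]{BP} E.~Bae and W.~Polonik. Kernel smoothing on manifolds. arXiv:2601.16777, 2026.

\bibitem[BQWZ12]{BQWZ} M.~Belkin, Q.~Que, Y.~Wang, and X.~Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. arXiv:1211.6727, 2012.

\bibitem[CP18]{CP} A.~Cesaroni and V.~Pagliari. Convergence of nonlocal geometric flows to anisotropic mean curvature motion. arXiv:1811.01732, 2018.

\bibitem[Fal80]{F80} K.~J. Falconer. Continuity properties of $k$-plane integrals and Besicovitch sets. \emph{Math. Proc. Cambridge Philos. Soc.}, 87:221--226, 1980.

\bibitem[Fal82]{F82} K.~J. Falconer. Hausdorff dimension and the exceptional set of projections. \emph{Mathematika}, 29:109--115, 1982.

\bibitem[GK54]{GnK} B.~V. Gnedenko and A.~N. Kolmogorov. \emph{Limit distributions for sums of independent random variables}. Addison-Wesley, 1954.

\bibitem[GK06]{GK} E.~Gin\'e and V.~Koltchinskii. Empirical graph Laplacian approximation of Laplace--Beltrami operators: large sample results. \emph{IMS Lecture Notes Monogr. Ser.}, 51:238--259, 2006.

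\bibitem[IPS99]{IPS} H.~Ishii, G.~E. Pires, and P.~E. Souganidis. Threshold dynamics type approximation schemes for propagating fronts. \emph{J. Math. Soc. Japan}, 51:267--308, 1999.

\bibitem[Obe06]{O} D.~M. Oberlin. Restricted Radon transforms and unions of hyperplanes. \emph{Rev. Mat. Iberoam.}, 22:977--992, 2006.

\bibitem[OS82]{OS} D.~M. Oberlin and E.~M. Stein. Mapping properties of the Radon transform. \emph{Indiana Univ. Math. J.}, 31:641--650, 1982.

\bibitem[PT25]{PT} S.~Pal and D.~Tewodrose. Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel. arXiv:2507.07751, 2025.

\bibitem[Str81]{St} R.~S. Strichartz. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. \emph{Duke Math. J.}, 48:699--727, 1981.

\end{thebibliography}
\end{document}
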